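# The Leading Term of the Exponential Bound in Vapnik-Červonenkis Classes, and When the Classical Bound Holds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a countable class of index at most $d$, the tail of the Kolmogorov-Smirnov statistic is at most a constant times $M^{2d-1}e^{-2M^2}$. We show that for every fixed class and law the ratio of the tail to this function converges, as $n\to\infty$ and then $M\to\infty$. The limit, which may be zero, is an integral of Pickands constants and has an explicit bound. No parametrization of the class is assumed. We also characterize, by a condition on antichains, the countable classes that satisfy a bound $\beta e^{-2M^2}$ for all laws and sample sizes. For every other class the worst case over laws needs a factor of order at least $M/\log M$.

*Keywords and phrases.* Empirical process, exponential bound, Vapnik-Červonenkis class, set-indexed Gaussian process, Pickands constant, antichain.

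*AMS subject classifications.* Primary 60F10; secondary 60G15, 60G70, 62G30.

*Abbreviated title:* Leading terms of exponential bounds

## 1. Introduction

Let $P_n$ be the empirical measure of $n$ independent observations with law $P$ on $(X,\mathscr A)$. For a class $\mathscr C\subset\mathscr A$, always assumed countable, put
$$\nu_n=n^{1/2}(P_n-P),\qquad D_n(\mathscr C)=\sup_{A\in\mathscr C}|\nu_n(A)|.$$
We study inequalities of the form
$$\Pr\{D_n(\mathscr C)>M\}\le\beta(M)e^{-2M^2}.\tag{1.1}$$
One set of probability $1/2$ shows that the exponent cannot be increased, so the problem is to find the factor $\beta(M)$.

For half-lines a constant factor suffices (Dvoretzky, Kiefer and Wolfowitz, 1956; Massart, 1990). For orthants in $\mathbf R^d$, Kiefer (1961) obtained every exponent below 2, and Adler and Brown (1986) found the factor $M^{2d-2}$ in the Gaussian limit.

The general theory is due to Vapnik and Červonenkis (1971). The *pattern* of a set $A$ on $(x_1,\dots,x_k)$ is the vector $(1_A(x_i))$. A class *shatters* these points if it produces all $2^k$ patterns, and its *index* $S(\mathscr C)$ is the largest number of points it shatters. Alexander (1984) obtained every exponent below 2 for classes of finite index. Smith (1987) asked whether his very large constants could be refined. She computed the limiting one-sided tail for a treelike class of index 1 with $k-1$ branches and found it asymptotic to $(k-1)e^{-2M^2}$. Thus no single constant serves all classes of index 1; see also Smith and Dudley (1992). Talagrand (1994) proved (1.1) for index $d$ and $M\ge1$ with $\beta(M)=K(d)M^{2d-1}$, where $K(d)$ is unspecified.

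Exact asymptotics are available for Gaussian fields with a regular finite-dimensional parametrization (Pickands, 1969; Chan and Lai, 2006). Smith's calculation raises two questions about classes given only combinatorially. Does a bound on the index force the tail to have an exact leading coefficient? And which classes admit a constant $\beta$ at all?

We answer both. Write $\Psi$ for the standard normal tail.

(1.2) *If $S(\mathscr C)\le d$, then for every $P$ there is a number $a(\mathscr C,P)\in[0,1]$ such that*
$$\lim_{M\to\infty}\lim_{n\to\infty}\frac{\Pr\{D_n(\mathscr C)>M\}}{2(8M^2)^d\,\Psi(2M)}=a(\mathscr C,P).$$

(1.3) *A constant $\beta$ works in (1.1) for all $n$, $M$ and $P$ if and only if the antichains in the classes $\{A\in\mathscr C:x\in A,\ y\notin A\}$ have size bounded uniformly in $x,y$. Otherwise any factor valid for all $n$ and $P$ is at least $cM/\log M$ for large $M$.*

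Corollary 2.8 gives a formula for $a$ and says exactly when it is positive, that is, when Talagrand's power is attained. The supremum of $a$ over classes and laws is 1 for $d=1$. For $d\ge2$ it lies between $1/d!$ and 1, and we do not determine it. The convergence in (1.2) is for a fixed class and law. When $a=0$, as in Smith's example, (1.2) says only that the tail is of smaller order.

Section 2 proves (1.2), together with a weighted version. The proof needs an estimate for covering numbers, which Section 3 obtains by reduction to classes of index 1. Section 4 proves (1.3) and is essentially independent of the rest.

## 2. An Asymptotic Distribution when $S(\mathscr C)\le d$

Fix $P$, $d\ge1$ and $\mathscr C=\{C_1,C_2,\dots\}$ with $S(\mathscr C)\le d$. Put $\rho(A,B)=P(A\triangle B)$, and let $\mathscr K$ be the $\rho$-closure of $\mathscr C$, with sets identified modulo null sets. By Haussler (1995), an $\varepsilon$-separated subset of $\mathscr K$ has $O(\varepsilon^{-d})$ points. In particular $\mathscr K$ is compact. Let $\mathcal H^d$ be Hausdorff measure on $\mathscr K$, defined by sums of $d$th powers of diameters.

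Let $G_P$ be the centered Gaussian process with covariance $P(A\cap B)-P(A)P(B)$, and write $\sigma^2(A)=P(A)(1-P(A))$. This process is continuous on $\mathscr K$ and is the weak limit of $\nu_n$ (Dudley, 1978). Hence, for large $M$, the inner limit of $\Pr\{D_n>M\}$ in (1.2) is $\Pr\{\sup_{\mathscr K}|G_P|>M\}$.

**Remark 2.1.** Map $x$ to $(1_{C_j}(x))_j$ and pass to the support of the image law. We may then assume that $X$ is a compact subset of $\{0,1\}^{\mathbf N}$. The atoms of the partition $\mathscr P_m$ generated by $C_1,\dots,C_m$ are clopen and have positive measure, and their diameters tend to 0. We fix a jointly measurable version of $1_A(x)$ on $\mathscr K\times X$.

A countable subclass of $\mathscr K$ has index at most $d$ after removal of a null set. Its patterns on a random sample are almost surely patterns of $\mathscr C$. Both facts follow by approximating finitely many sets at a time.

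**Remark 2.2.** A *chart* is a bi-Lipschitz map $\psi$ from a compact set $E\subset\mathbf R^d$ into $\mathscr K$. A finite disjoint union of chart images is a chart image.

Regard $A$ as the measure $1_A\,dP$ in the dual of $C(X)$. The differentiation theorems of Kirchheim (1994) and Ambrosio and Kirchheim (2000, Theorem 3.5) then give the following. For almost every $z\in E$ there are a finite measure $\lambda$ on $X$ and an integrable $\xi:X\to\mathbf R^d$ such that $\|t\|_z=\int|\xi\cdot t|\,d\lambda$ is a norm and
$$\rho(\psi(z'),\psi(z''))=\|z'-z''\|_z+o(|z'-z|+|z''-z|),\tag{2.1}$$
$$\nabla_zP(\psi(z)\cap B)=\int_B\xi\,d\lambda\quad\text{for clopen }B.\tag{2.2}$$
Under $\psi$, the measure $\mathcal H^d$ corresponds to $dz/\omega(\|\cdot\|_z)$, where $\omega$ is the volume of a ball of diameter 1. Almost all of $E$ splits into countably many compact sets, on each of which $\rho$ agrees with a fixed norm to within any prescribed factor greater than 1.

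**Remark 2.3.** For a norm of this kind, let $W$ be centered Gaussian with $W(0)=0$ and $E(W(s)-W(t))^2=\|s-t\|$. The Pickands constant is
$$H(\|\cdot\|)=\lim_{R\to\infty}R^{-d}\,E\exp\sup_{t\in[0,R]^d}\big(\sqrt2\,W(t)-\|t\|\big)\in(0,\infty).$$
If $Y$ is centered Gaussian with covariance $e^{-\|s-t\|}$ and $D$ is a parallelepiped, then
$$\Pr\{\sup_DY>u\}\sim H\,|D|\,u^{2d}\Psi(u).\tag{2.3}$$
Also $H=1$ for the $\ell_1$ norm (Chan and Lai, 2006, Theorem 2.1 and Lemma 2.3).

It follows that $H(c\|\cdot\|)=c^dH(\|\cdot\|)$ and that $h=H\omega$ does not depend on linear coordinates. In an Auerbach basis $|t|_\infty\le\|t\|\le|t|_1$. Then $\omega\le1$, and $H\le1$ by Slepian's inequality. Hence $0<h\le1$. For $A=\psi(z)$ we write $h(A)=h(\|\cdot\|_z)$. By (2.1) this is independent of the chart almost everywhere.

Sets of Hausdorff measure zero can dominate a Gaussian tail. We therefore need charts that exhaust $\mathscr K$ in the sense of covering numbers. The following is proved in Section 3.

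**Proposition 2.4.**

(a) Let $\mathscr F\subset\mathscr K$ be closed and $\eta>0$. There is a chart image $\mathscr G$, possibly empty, such that $\mathscr G\setminus\mathscr F$ is compact and, for all small $\varepsilon$, every $\varepsilon$-separated subset of $\{A\in\mathscr K:\rho(A,\mathscr G)\ge\varepsilon\}$ has at most $\eta\varepsilon^{-d}$ points.

(b) $\mathcal H^d(\mathscr K)\le1$.

(c) $\mathcal H^d\{A\in\mathscr K:A^c\in\mathscr K\}=0$.

In (a) we have $\mathcal H^d(\mathscr K\setminus\mathscr G)\le2^d\eta$, so $h$ is defined almost everywhere on $\mathscr K$. We need two Gaussian lemmas.

**Lemma 2.5.** Let $Z$ be a continuous centered Gaussian process on a compact metric space with $\varepsilon$-nets of size $O(\varepsilon^{-d})$. Suppose $\operatorname{Var}Z_t\le1$, and that $\operatorname{Var}(Z_s-Z_t)$ and $|\operatorname{Var}Z_s-\operatorname{Var}Z_t|$ are at most $L\rho(s,t)$. There is $\gamma=\gamma(\theta)$, tending to 0 with $\theta$, such that for small $\theta$, large $u$ and every finite $\theta u^{-2}$-net $\mathscr N$,
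$$\Pr\{\sup Z>u\}\le\Pr\{\max_{\mathscr N}Z>u-\gamma/u\}+\gamma u^{2d}\Psi(u).$$

*Proof.* Put $\theta_j=2^{-j}\theta$ and $u_j=u-u^{-1}\sum_{i\ge j}\theta_i^{1/4}$. Let $\mathscr N_0=\mathscr N$. For $j\ge1$ let $\mathscr N_j$ be a $\theta_ju^{-2}$-net with at most $C(u^2/\theta_j)^d$ points.

Suppose $\sup Z>u$ and $\max_{\mathscr N}Z\le u_0$. Then for some $j$ there is $s\in\mathscr N_{j+1}$, with nearest point $t\in\mathscr N_j$, such that $Z_s>u_{j+1}$ and $Z_t\le u_j$. With $\kappa=\theta_j^{-1/2}$, the variable $Z_s+\kappa(Z_s-Z_t)$ then exceeds $u_{j+1}+\theta_j^{-1/4}/u$. Its variance is
$$(1+\kappa)\operatorname{Var}Z_s-\kappa\operatorname{Var}Z_t+\kappa(1+\kappa)\operatorname{Var}(Z_s-Z_t)\le1+3L/u^2.$$
Since $\Psi(u+x)\le e^{-ux}\Psi(u)$ for $x\ge0$, this event has probability at most $C\Psi(u)\exp(-\theta_j^{-1/4}/2)$. Sum over $s$ and $j$. □

**Lemma 2.6.** Let $Z$ be centered Gaussian on a compact set $E\subset\mathbf R^d$, with variance 1 and correlation $r$. Suppose $1-r(z',z'')\ge c|z'-z''|$, and that $1-r$ has an expansion (2.1) at almost every $z$. Given $\tau>0$, put $\delta=\tau u^{-2}$. For each $k\in\delta\mathbf Z^d$ whose cube $k+[0,\delta)^d$ meets $E$, let $e(k)$ be a point of $E$ nearest to $k$. Then
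$$\frac{\Pr\{\max_kZ_{e(k)}>u\}}{u^{2d}\Psi(u)}\to\int_EH_\tau(\|\cdot\|_z)\,dz,$$
for constants satisfying $H_\tau\le H$ and $H_\tau\to H$ as $\tau\to0$.

*Proof.* Let $N$ count the $k$ with $Z_{e(k)}>u$. We use the harmonic mean formula (Aldous, 1989):
$$\Pr\{N>0\}=\Psi(u)\sum_kE[1/N\mid Z_{e(k)}>u].$$
Let $z$ be a density point of $E$ at which the expansion holds, and let $k$ index its cube. For fixed $t\in\tau\mathbf Z^d$, the point $e(k+t/u^2)$ is eventually defined and equals $k+t/u^2+o(\delta)$. Given $Z_{e(k)}>u$, the variables $u(Z_{e(k+t/u^2)}-u)$ therefore converge jointly to $\mathcal E+\sqrt2W(t)-\|t\|_z$. Here $\mathcal E$ is standard exponential and independent of $W$.

By considering $Z_{z'}+Z_{z''}$ we also have
$$\Pr\{Z_{z'}>u\mid Z_{z''}>u\}\le\exp\big(-u^2(1-r(z',z''))/4\big).\tag{2.4}$$
So large $t$ contribute uniformly little to $N$. The conditional law of $N$ thus converges to that of
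$$N_\tau=\#\{t\in\tau\mathbf Z^d:\mathcal E+\sqrt2W(t)>\|t\|_z\}.$$
The total volume of the cubes tends to $|E|$. Bounded convergence gives the limit, with $H_\tau=\tau^{-d}E[1/N_\tau]$.

Apply this limit and Lemma 2.5 to the field in (2.3) on the unit cube. The result is $H_\tau\le H\le e^\gamma H_\tau+\gamma$, where $\gamma\to0$ with $\tau$. □

We now state the main theorem.

**Theorem 2.7.** Let $\mathscr C$ be countable with $S(\mathscr C)\le d$, and let $P$ be any law. Let $b$ be a positive Lipschitz function on $\mathscr K$ with $b\ge\sigma$, and put $\mathscr F=\{b=\sigma\}$. Then
$$\lim_{u\to\infty}\frac{\Pr\{\sup_{\mathscr K}G_P/b>u\}}{u^{2d}\Psi(u)}=I:=\int_{\mathscr F}\frac{h(A)}{(2\sigma^2(A))^d}\,d\mathcal H^d(A).$$
With $|G_P|$ in place of $G_P$ the limit is $2I$.

*Proof.* The process $Z=G_P/b$ satisfies the hypotheses of Lemma 2.5. On $\mathscr F$ it has variance 1, and its correlation satisfies
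$$1-r(A,B)=\frac{\rho(A,B)-(P(A)-P(B))^2-(\sigma(A)-\sigma(B))^2}{2\sigma(A)\sigma(B)}=\frac{\rho(A,B)}{2\sigma^2(A)}+O(\rho^2).$$
Also $r(A,B)<1$ for $A\ne B$, so $1-r\ge c\rho$ on the compact set $\mathscr F$. Take $\mathscr G$ from Proposition 2.4(a). Lemma 2.6 applies to the chart of $\mathscr G\cap\mathscr F$, with the norms $\|\cdot\|_z/(2\sigma^2)$.

We prove the upper bound first. Put $\varepsilon=\theta u^{-2}/2$, and form a $2\varepsilon$-net of $\mathscr K$ from three parts:

- the points of $\mathscr G\cap\mathscr F$ given by Lemma 2.6 at level $u-\gamma/u$, with $\tau$ so small that they form an $\varepsilon$-net of this set;
- an $\varepsilon$-net of $\mathscr G\setminus\mathscr F$ with $O(\varepsilon^{-d})$ points;
- a maximal $\varepsilon$-separated subset of $\{\rho(\cdot,\mathscr G)\ge\varepsilon\}$.

On the second part the variance is bounded away from 1, so its contribution is negligible. For the third part use the union bound. Since $\Psi(u-\gamma/u)\sim e^\gamma\Psi(u)$, Lemma 2.5 shows that the upper limit is at most
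$$e^{\gamma}\big(I+\eta(2/\theta)^d\big)+\gamma.$$
Let $\eta\to0$ and then $\theta\to0$.

For the lower bound keep only the points of Lemma 2.6. Let $\tau\to0$ and then $\eta\to0$. Since $\mathcal H^d(\mathscr K\setminus\mathscr G)\le2^d\eta$, the lower limit is at least $I$.

For $|G_P|$ the upper bound doubles. In the lower bound, Proposition 2.4(c) lets us use a compact subset of $\mathscr G\cap\mathscr F$ that contains no complementary pair and has nearly the same measure. There $r$ is bounded away from $-1$. The probability that one lattice value exceeds $u$ while another is below $-u$ is then $O(u^{4d}\Psi((1+c)u))$, which is negligible. □

**Corollary 2.8.** Statement (1.2) holds with
$$a(\mathscr C,P)=\int_{\{A\in\mathscr K:\,P(A)=1/2\}}h\,d\mathcal H^d.$$
This number is positive exactly when the sets of probability $1/2$ in $\mathscr K$ have positive $\mathcal H^d$ measure.

*Proof.* Take $b=1/2$ and $u=2M$. Use $0<h\le1$ and Proposition 2.4(b). □

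**Remark 2.9.** For $d=1$ we have $h=1$, and $a$ is the length of $\{P(A)=1/2\}$.

The whole of $\mathscr K$ contributes in two common cases. One is the standardized process, $b=\sigma$, when $\sigma$ is bounded below. The other is classification with random labels. There $X$ is replaced by $X\times\{0,1\}$, with a fair coin in the second coordinate, and $A$ by $(A\times\{0\})\cup(A^c\times\{1\})$. This preserves $\rho$ and the index, and makes every probability $1/2$.

Apply the latter construction to Lebesgue measure on $[0,1]$ and the sets
$$\{x:\#\{i:s_i\le x\}\text{ is odd}\},\qquad 0\le s_1\le\dots\le s_d\le1,\quad s_i\text{ rational}.$$
The index is $d$, and $\rho$ is locally the $\ell_1$ distance on the open simplex. Hence $a=1/d!$.

## 3. Reduction to Classes of Index 1

We first construct charts, and then show by counting patterns that little lies outside them.

For $T\in X^k$, let $L(T)$ consist of those $A\in\mathscr K$ such that $T$ is shattered by members of $\mathscr C$ arbitrarily close to $A$. Approximation gives the following fact.

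(3.1) *If $A\in L(T)$, then for almost all $(y_1,\dots,y_j)$ the class $\mathscr C$ produces every pattern on $T$ together with the pattern of $A$ on the $y_i$.*

Let $\Sigma_r$ be the open set of $T\in X^d$ shattered by some $2^d$ members of $\mathscr C$ at mutual distances at most $r$. By compactness, $\Sigma=\bigcap_{r>0}\Sigma_r$ is the set where $L(T)\ne\emptyset$.

**Lemma 3.1.** For $T\in\Sigma$, the set $L(T)$ is a single point $v(T)$, and $v$ is continuous.

*Proof.* Suppose $2^d$ sets at mutual distances at most $r$ shatter $T$, and let $A\in L(T)$. Each of these sets is within $2^dr$ of $A$. Otherwise there would be a set of points $y$, of positive measure, at which they all agree with each other and disagree with $A$. By (3.1) some $(T,y)$ would then be shattered. Both claims follow, since the same sets shatter all tuples near $T$. □

Call a product of $d$ atoms of $\mathscr P_m$ a *shattered box* if $C_1,\dots,C_m$ shatter its points. Countably many such boxes cover $\Sigma$. A *line* is obtained by fixing all but one coordinate. The next lemma is a local form of the treelike ordering of classes of index 1 (Dudley, 1984).

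**Lemma 3.2.** Let $\{T'\}\times B$ be a line of a shattered box. Put
$$Y=\{x\in B:(T',x)\in\Sigma\},\qquad v_x=v(T',x),\qquad s(x)=P(v_x\cap B).$$

(a) The sets $v_x\cap B$ are nested modulo null sets.

(b) For almost all $(x,y)\in Y^2$, exactly one of $y\in v_x$ and $x\in v_y$ holds.

(c) For $x,x'\in Y$, almost every $y\in Y$ with $s(x)\le s(y)\le s(x')$ lies in $v_{x'}\setminus v_x$. Hence the image of $P|_Y$ under $s$ is at most Lebesgue measure.

(d) Let $D$ be Borel and $\ell>0$. For all $x\in Y$ outside a set of measure at most $2/\ell$,
$$P((v_x\triangle v_{x'})\cap D)\le\ell P(D)\,|s(x)-s(x')|\quad\text{for all }x'\in Y.$$

*Proof.* Call a pattern on two points *available* if $\mathscr C$ produces it together with every pattern on $T'$. Not all four patterns can be available. On two points of $B$, the patterns $00$ and $11$ are available. Since $v_x\in L(T')$, (3.1) gives (a).

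For almost all $(x,y)$, both patterns with second entry $1_{v_x}(y)$ are available. So are both patterns with first entry $1_{v_y}(x)$. If these two entries were equal, $01$ and $10$ would be available. This proves (b).

By (a), almost every pair $y,y'$ in $\{y\in Y\setminus v_{x'}:s(y)\le s(x')\}$ satisfies $y'\notin v_y$. By (b) this set is null. Similarly $\{y\in Y\cap v_x:s(y)\ge s(x)\}$ is null. This proves (c).

For (d), let $U_t$ be the essential union of the sets $v_y\triangle v_{y'}$ with $s(y),s(y')<t$. If $s(x),s(x')\ge t$, then $v_x\triangle v_{x'}$ is essentially disjoint from $U_t$. Otherwise take a generic point common to it and some $v_y\triangle v_{y'}$, and a generic point of $(B\cap v_x\cap v_{x'})\setminus(v_y\cup v_{y'})$. All four patterns on this pair would be available.

Let $m$ be the Stieltjes measure of $t\mapsto P(U_t\cap D)$. Its mass is at most $P(D)$. The left side in (d) is at most the $m$-measure of the closed interval between $s(x)$ and $s(x')$. Now apply the Hardy-Littlewood maximal inequality and (c). □

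Below, $\Delta f=f(T)-f(T')$, and $|\cdot|$ is the maximum norm.

**Lemma 3.3.** Let $\theta>0$. Every Borel subset of $\Sigma$ of positive measure contains a compact set $\Gamma$ of positive measure with the following property. There are atoms $D_1,\dots,D_d$ such that the functions $f_i(T)=P(v(T)\mid D_i)$ satisfy
$$\rho(v(T),v(T'))\le\theta|\Delta f_j|,\qquad|\Delta f_i|\le\theta|\Delta f_j|\quad(i\ne j)\tag{3.2}$$
whenever $T,T'\in\Gamma$ differ only in coordinate $j$. On each such line of $\Gamma$, the image of $P$ under $f_j$ is absolutely continuous.

*Proof.* Start with a compact subset $\Gamma_0$, of measure $p>0$, lying in a shattered box $B_1\times\dots\times B_d$. Put $s_j(T)=P(v(T)\cap B_j)$, $\ell=6d^2/p$ and $\kappa=p\theta/(3d\ell)$. Choose $m$ so large that $\mathscr P_m$ refines the $B_j$ and each $s_j$ varies by at most $\kappa$ on the part of $\Gamma_0$ in any product of atoms of $\mathscr P_m$. For $T=(x_1,\dots,x_d)$, let $D_i$ be the atom containing $x_i$.

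Apply Lemma 3.2(d) in each direction $j$, with $D=X$ and with $D=D_i$ for $i\ne j$. Outside a set of $T$ of measure at most $p/3$, both left sides in (3.2) are at most $\ell|\Delta s_j|$.

On a line in direction $j$, restrict $P$ to those $x_j\in D_j$ for which $T\in\Gamma_0$. Let $g$ be the density of its image under $s_j$. It vanishes off an interval of length $\kappa$. So the points where $g(s_j)\le(\ell/\theta)P(D_j)$ have measure at most $(\ell\kappa/\theta)P(D_j)$. Summing over atoms and directions, we discard measure at most $p/3$.

By Lemma 3.2(a) and (c), $P(D_j)|\Delta f_j|$ is at least the integral of $g$ between $s_j(T)$ and $s_j(T')$. At almost every remaining $T$, Lebesgue's theorem gives $|\Delta f_j|\ge(\ell/\theta)|\Delta s_j|$ for all nearby $T'\in\Gamma_0$ on the line. Choose $\Gamma$ among these points, inside one product of atoms and of small enough diameter. Then (3.2) holds. On each line $s_j$ is a Lipschitz function of $f_j$, which gives absolute continuity. □

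The next lemma passes from lines to charts. That independent families of curves should yield charts is a theme of Bate and Li (2017) and Bate and Weigt (2025). The product structure here allows a direct argument.

**Lemma 3.4.** Take $\theta=17^{-d}$. Then $\Gamma$ can be chosen so that, with $f=(f_1,\dots,f_d)$,
$$\rho(v(T),v(T'))\le|\Delta f|\quad\text{for all }T,T'\in\Gamma,$$
and the image of $P^d|_\Gamma$ under $f$ is absolutely continuous. In particular $v(\Gamma)$ is a chart image.

*Proof.* Let $\delta_k(T,T')$ be the maximum of $\rho(v(T),v(T'))$ and the $|\Delta f_i|$ with $i>k$. Put $\theta_k=17^{k-1}\theta$. We shrink $\Gamma$ inductively so that two properties hold on each section obtained by fixing the last $d-k$ coordinates:
$$\delta_k\le\theta_k|\Delta(f_1,\dots,f_k)|,$$
and the image of $P^k$ under $(f_1,\dots,f_k)$ is absolutely continuous. Lemma 3.3 is the case $k=1$.

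Assume the case $k<d$. Write $T=(y,x,\zeta)$ with $y\in X^k$ and $x\in X$. Put $p=(f_1,\dots,f_k)$ and $q=f_{k+1}$. We suppress $\zeta$; all constructions are jointly measurable in it.

For fixed $x$, the value $q$ is a $\frac12$-Lipschitz function of $p$. For fixed $y$, the value $p$ is a $\frac12$-Lipschitz function of $q$. Extend these functions to $\mathbf R^k$ and $\mathbf R$ by McShane's formula, using zero for empty sections. For every $(y,x)$ the two graphs meet in one point $\phi(y,x)$, and $\phi=(p,q)$ on $\Gamma$. The Lipschitz bounds give:

(3.3) *If $\phi(y,x)$ and $\phi(y',x')$ are within $r$ of a point, then $\phi(y',x)$ is within $3r$ of it.*

Indeed, the last distance $c$ satisfies $c\le3r/2+c/2$.

Put $\alpha=18^{-d}/17$ and $Q=P^{k+1}$. By martingale convergence there is a product of atoms $R\subset X^k\times X$ such that $Q(R\setminus\Gamma)\le\alpha Q(R)$ for a set of $\zeta$ of positive measure. For $T=(y,x)\in R$, let
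$$N(T,r)=\{T'\in R:|\phi(T')-\phi(T)|\le r\}.$$
Let $N^X\subset X$ and $N^Y\subset X^k$ be its sections through $T$. A subscript $*$ denotes the part belonging to $\Gamma$.

By Besicovitch's differentiation theorem, the proportions of $N$, $N^X$ and $N^Y$ outside $\Gamma$ converge almost everywhere as $r\to0$. Each limit is a conditional probability with mean at most $\alpha$. So all three are less than $4\alpha$ on at least a quarter of $R$. By absolute continuity, $P(N^X_*)/r$ and $P^k(N^Y_*)/r^k$ have finite positive limits almost everywhere on $\Gamma$.

Hence there are $a,b,r_0>0$ and a compact set $\Gamma'\subset\Gamma$ of positive $P^d$-measure such that, for $T\in\Gamma'$ and $r\le r_0$,
$$ar\le P(N^X_*)\le P(N^X)\le2ar,\qquad br^k\le P^k(N^Y_*)\le P^k(N^Y)\le2br^k,$$
$$Q(N\setminus\Gamma)\le4\alpha Q(N).$$
We may assume that $\phi$ varies by less than $r_0/18$ on $\Gamma'$. By (3.3), $N(T,r)\subset N^Y(T,3r)\times N^X(T,3r)$, so for $r\le r_0/3$,
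$$Q(N(T,r))\le4ab(3r)^{k+1}.$$
This proves the required absolute continuity on $\Gamma'$.

Now let $T=(y,x)$ and $\bar T=(\bar y,\bar x)$ lie in $\Gamma'$, with the same $\zeta$ and $|\phi(T)-\phi(\bar T)|<r\le r_0/18$. The rectangle $N^Y_*(\bar T,r)\times N^X_*(T,r)$ has measure at least $abr^{k+1}$. By (3.3) it lies in $N(T,6r)$. The part of $N(T,6r)$ outside $\Gamma$ has measure at most
$$16\alpha\,ab(18r)^{k+1}<abr^{k+1}.$$
So the rectangle contains a point $(y',x')\in\Gamma$. The path
$$(y,x),\quad(y,x'),\quad(y',x'),\quad(y',\bar x),\quad(\bar y,\bar x)$$
lies in $\Gamma$, and its steps change $\phi$ by at most $r$, $7r$, $8r$ and $r$. Each step is covered by (3.2) or by the induction hypothesis. Hence $\delta_{k+1}(T,\bar T)\le17\theta_kr$. Letting $r$ decrease completes the induction. □

Let $\mu$ be the image of $P^d|_\Sigma$ under $v$. For a countable class $\mathscr D$, let $N_n(\mathscr D)$ be the expected number of its patterns on $n$ independent points.

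We use three counting facts. First, a family in $\{0,1\}^n$ has at most as many members as there are index sets it shatters (Pajor, 1985). Second, it has at least as many members as there are index sets $J$ for which it contains a full subcube with free coordinates $J$ (Bollobás and Radcliffe, 1995). Third, an $\varepsilon$-separated set $\mathscr N\subset\mathscr K$ satisfies
$$N_n(\mathscr N)\ge|\mathscr N|/2\quad\text{if }n\ge4d/\varepsilon.\tag{3.4}$$
This is the core of Haussler's (1995) packing theorem. For a uniformly chosen member of $\mathscr N$, his Lemma 3 bounds the mean conditional variance of a further label by $d/(n+1)$. Separation makes that variance at least $\frac\varepsilon2(1-N_n(\mathscr N)/|\mathscr N|)$.

**Lemma 3.5.** As $n\to\infty$,
$$N_n(\mathscr C)\le(\mu(\mathscr K)+o(1))\binom nd.$$
If $\mathscr G_0$ is a countable dense subset of a compact set $\mathscr G\subset\mathscr K$, then
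$$N_n(\mathscr G_0)\ge\mu(\mathscr G)\binom nd.$$

*Proof.* Fix $r>0$. By the Vapnik-Červonenkis theorem there are finitely many points such that any two members of $\mathscr C$ agreeing on them are within $r$. These points divide $\mathscr C$ into finitely many cells. Two cells cannot shatter the same $d$-tuple, since a point separating them would complete a shattered $(d+1)$-tuple. The first counting fact, applied to each cell, gives
$$N_n(\mathscr C)\le\binom ndP^d(\Sigma_r)+O(n^{d-1}).$$
Let $n\to\infty$ and then $r\to0$.

For the lower bound, let $\Gamma'\subset\Sigma$ be Borel, and fix a coordinate $i$ and a label $e\in\{0,1\}$. For almost every $T\in\Gamma'$, a positive measure of replacements of $x_i$ give a point $T'\in\Gamma'$ with $1_{v(T')}(x_i)=e$. Indeed, on a line of a shattered box, a failing set of positive measure would contradict Lemma 3.2(b).

Now let $\Gamma\subset\Sigma$ have positive measure, and prescribe a pattern. Starting from $T\in\Gamma$, replace the coordinates one at a time. At step $i$, apply the preceding fact to the subset of $\Gamma$ on which $v$ gives the original $x_1,\dots,x_{i-1}$ their prescribed labels. By Fubini's theorem, $v(T')$ has the prescribed pattern on $T$ for a positive measure of pairs $(T,T')\in\Gamma^2$.

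This holds for every subset of $\Gamma$ of positive measure. So for almost every $T\in\Gamma$, each pattern is produced by a positive measure of $T'\in\Gamma$.

Take $\Gamma=v^{-1}(\mathscr G\cap U)$, with $U$ in a countable base of $\mathscr K$. For each $T'\in\Gamma$ and almost every $T$, some member of $\mathscr G_0\cap U$ has the same pattern on $T$ as $v(T')$. Hence almost every $T\in v^{-1}(\mathscr G)$ is shattered by members of $\mathscr G_0$ arbitrarily close to $v(T)$. As in (3.1), each such $d$-tuple of the sample almost surely gives a full subcube of patterns. Apply the second counting fact. □

*Proof of Proposition 2.4(a).* By Lemma 3.4 and exhaustion, $\mu$ is carried by countably many chart images and vanishes on $\mathcal H^d$-null sets. Given $\eta'>0$, Remark 2.2 and inner regularity provide a finite union $\mathscr G$ of disjoint compact chart images with $\mu(\mathscr K\setminus\mathscr G)\le\eta'$. We can take each piece to be contained in $\mathscr F$ or disjoint from it, with $\rho$ on it within a factor 2 of a norm. Let $\mathscr G_0$ be countable and dense in $\mathscr G$.

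Put $n=\lceil J/\varepsilon\rceil$, where $J\ge4d$ will depend only on $d$. Let $\rho(A,\mathscr G)\ge\varepsilon$. We claim that, for small $\varepsilon$, the probability that $A$ has the same sample pattern as some member of $\mathscr G_0$ is at most $1/4$.

Let $\{D_j\}$ be a maximal $\varepsilon/2$-separated subset of $\mathscr G$, and put $r_j=\rho(A,D_j)\ge\varepsilon$. If $D$ is within $\varepsilon/2$ of $D_j$, then $A\triangle D$ fills at least half of $A\triangle D_j$. Suppose $m$ sample points fall in $A\triangle D_j$. By the Vapnik-Červonenkis inequality, the conditional probability that they all miss some such $A\triangle D$ is at most $C_de^{-cm}$. Averaging over the binomial variable $m$ gives the bound $C_de^{-c'nr_j}$.

While $2k\varepsilon$ is less than the least distance between pieces, at most $(Ck)^d$ indices have $r_j\le k\varepsilon$. The more distant $D_j$, of which there are $O(\varepsilon^{-d})$, contribute $o(1)$ uniformly in $A$. The probability in question is therefore at most
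$$C_d\sum_{k\ge1}(k+1)^de^{-c'Jk}+o(1).$$
This proves the claim when $J$ is large.

Let $\mathscr N$ be an $\varepsilon$-separated set of such $A$. By (3.4) and the claim, the expected number of patterns of $\mathscr N$ not produced by $\mathscr G_0$ is at least $|\mathscr N|/4$. Lemma 3.5 now gives
$$|\mathscr N|/4\le N_n(\mathscr C)-N_n(\mathscr G_0)\le(\eta'+o(1))\binom nd.$$
Choose $\eta'$ small in terms of $\eta$ and $d$. □

*Proof of Proposition 2.4(b).* By (a) it suffices to treat one chart $\psi$ on $E$. Let $z$ be a density point satisfying (2.1) and (2.2). For $t_0=0,t_1,\dots,t_j$, put $A_i=\psi(z+t_i/n)$ whenever these are defined. We claim that
$$nP\Big(\bigcup A_i\setminus\bigcap A_i\Big)\to\int\big(\max_i\xi\cdot t_i-\min_i\xi\cdot t_i\big)\,d\lambda.\tag{3.5}$$
In an atom $B$, the measure of $\bigcup A_i\setminus\bigcap A_i$ differs from the range of the numbers $P(A_i\cap B)$ by at most
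$$\sum_{i,i'}\Big[P((A_i\triangle A_{i'})\cap B)-|P(A_i\cap B)-P(A_{i'}\cap B)|\Big].$$
Multiply by $n$ and sum over $B\in\mathscr P_m$. Let $n\to\infty$ and then $m\to\infty$. By (2.1), (2.2) and martingale convergence the error vanishes, and (3.5) follows.

Give the hyperplanes $\{t:\xi(x)\cdot t=\tau\}$ the measure $\lambda(dx)\,d\tau$. The limit in (3.5) is the measure of those that meet the convex hull of the $t_i$. Let $V$ be the volume of the cell containing 0 in the corresponding Poisson hyperplane tessellation. Let $V_n(z)$ be $n^d$ times the volume of the set of $z'\in E$ for which $\psi(z')$ and $\psi(z)$ have the same pattern on $n$ sample points.

Then $V_n(z)\to V$ in law. Indeed, (3.5) gives convergence of all moments of the part with $n|z'-z|\le R$. The remainder has mean at most $\int_{|t|>R}e^{-c|t|}\,dt$.

Let $B_z$ be the unit ball of $\|\cdot\|_z$. Its polar $B_z^\circ$ is a zonoid. The mean number of cells per unit volume is $E[1/V]=2^{-d}|B_z^\circ|$ (Schneider and Weil, 2008, Sections 10.3–10.4). Reisner's (1986) inequality for zonoids, $|B_z||B_z^\circ|\ge4^d/d!$, gives
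$$E[1/V]\ge\frac1{d!\,\omega(\|\cdot\|_z)}.$$
Finally, $N_n(\mathscr C)\ge n^d\int_EE[1/V_n(z)]\,dz$. Fatou's lemma and Lemma 3.5 give $\mathcal H^d(\psi(E))\le\mu(\mathscr K)\le1$. □

*Proof of Proposition 2.4(c).* Apply this section to a countable dense subclass of $\{A\in\mathscr K:A^c\in\mathscr K\}$ that is closed under complements. Then each $L(T)$ is closed under complements, so Lemma 3.1 forces $\Sigma=\emptyset$. The proof of (a) now works with $\mathscr G$ empty, for every $\eta$. □

## 4. Classes for which the Classical Bound Holds

In this section $P$ varies and nothing is assumed about the index. Put
$$\mathscr C_{xy}=\{A\in\mathscr C:x\in A,\ y\notin A\}.$$
Let $w(\mathscr C)$ be the supremum, over $x$ and $y$, of the sizes of antichains in $\mathscr C_{xy}$ under inclusion. It is 1 for half-lines, $k-1$ for Smith's class, and infinite for intervals.

**Theorem 4.1.** There are absolute constants $K,c>0$ with the following properties, for every countable class $\mathscr C$.

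(a) For all $P$, $n$ and $M>0$,
$$\Pr\{D_n(\mathscr C)>M\}\le K\,w(\mathscr C)\,e^{-2M^2}.$$

(b) If $w(\mathscr C)=\infty$, then for every large $M$ there is a finitely supported $P$ with
$$\liminf_{n\to\infty}\Pr\{D_n(\mathscr C)>M\}\ge c\,\frac M{\log M}\,e^{-2M^2}.$$

*Proof.* (a) We may assume $1\le w<\infty$, $M\ge2$ and $\varepsilon=M/\sqrt n<1$. Taking complements preserves $w$, so it suffices to treat positive deviations.

For $q=1,\frac12,\frac14,\dots$, let $E_q$ be the event that some $A\in\mathscr C$ satisfies
$$P_n(A)-P(A)>\varepsilon,\qquad q/2<\min(P_n(A),1-P(A))\le q.\tag{4.1}$$
This requires $q>\varepsilon$. Choose $x$ uniformly from the sample, and choose $y$ independently with law $P$. A set satisfying (4.1) lies in $\mathscr C_{xy}$ with probability $P_n(A)(1-P(A))\ge q/4$. Hence $\Pr(E_q)$ is at most $4/q$ times the probability that some $A\in\mathscr C_{xy}$ satisfies (4.1).

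Condition on the chosen index, on $x$ and on $y$. By Dilworth's theorem, $\mathscr C_{xy}$ is a union of at most $w$ chains. Along a chain, the counts $nP_n(A)$ have the joint law of $1+N(P(A))$, where $N(t)$ counts how many of $n-1$ independent uniform variables lie in $[0,t]$.

Put $Z(t)=N(t)-(n-1)t$. Then (4.1) implies $Z(t)>n\varepsilon-1\ge n\varepsilon/2$ for some $t\le q$ or $t\ge1-q$. By the Dvoretzky-Kiefer-Wolfowitz inequality, this has probability at most
$$C\exp\big(-2(n\varepsilon-1)^2/(n-1)\big)\le Ce^4e^{-2M^2}.$$

For $q\le1/2$ there is a second bound. Apply Doob's inequality to the exponentials of the martingale $Z(t)/(1-t)$, and use Bernstein's bound at $t=q$. Treat $t\ge1-q$ by reflection. The probability is at most
$$2\exp\Big(-\frac{(n\varepsilon/4)^2}{2(nq+n\varepsilon/12)}\Big)\le2e^{-M^2/(35q)}.$$
Use the first bound for $q\ge2^{-7}$ and the second for smaller $q$. Multiplying by $4w/q$ and summing proves (a).

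(b) We use a Ramsey argument of the kind used for unavoidable traces (Balogh and Bollobás, 2005). Fix $N\ge2$, and take a very large antichain $(A_i)$ in some $\mathscr C_{xy}$. For $i<j$ choose points $b_{ij}\in A_i\setminus A_j$ and $b'_{ij}\in A_j\setminus A_i$. Ramsey's theorem for triples gives a subsequence $A_0,\dots,A_{N+1}$ on which membership of $b_{ij}$, or of $b'_{ij}$, in $A_k$ depends only on the position of $k$ relative to $i$ and $j$.

If $b_{ij}\notin A_k$ for $i<k<j$, put $z_i=b_{i,N+1}$. Otherwise put $z_i=b_{0,i}$. For $1\le i,k\le N$, the relation $z_i\in A_k$ is then one of
$$k=i,\qquad k\ne i,\qquad k\le i,\qquad k<i.$$
Likewise the $b'_{ij}$ give points $z'_i$ with one of the relations $k=i$, $k\ne i$, $k\ge i$, $k>i$.

If either list gives $k=i$ or $k\ne i$, let $Q$ be uniform on that list. Otherwise let $Q$ be uniform on the two lists together. In each case $Q(A_k)$ has a common value $q$, and $Q(A_k\triangle A_l)\ge1/N$ for $k\ne l$. Put
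$$P=\tfrac12\big(Q+(1-q)\delta_x+q\delta_y\big).$$
Then $A_1,\dots,A_N$ have probability $1/2$ and mutual distances at least $1/(2N)$. Bonferroni's inequality and (2.4) give
$$\Pr\{\max_kG_P(A_k)>M\}\ge N\Psi(2M)\Big(1-\frac N2e^{-M^2/N}\Big).$$
Take $N=\lfloor M^2/(2\log M)\rfloor$ and apply the finite-dimensional central limit theorem. □

**Remark 4.2.** The order $M/\log M$ in (b) cannot be improved. Consider the class of pairs $\{x_0,x_i\}$, $i\ge1$, which has index 1 and $w=\infty$. Put $p=c_0M^{-2}\log M$, and let $P$ be arbitrary.

At most $1/p$ of the $x_i$ have mass at least $p$. In the Gaussian limit their pairs contribute at most $2\Psi(2M)/p$. Over the remaining pairs, the supremum of $G_P$ has mean at most $C\sqrt{p\log(1/p)}$, because the $i$th largest mass is at most $\min(p,1/i)$. By Gaussian concentration these pairs contribute at most $2M^{C'\sqrt{c_0}}e^{-2M^2}$. For small $c_0$ the total is $O(M/\log M)\,e^{-2M^2}$, uniformly in $P$.
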